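# The optimal domain for the Goursat-Darboux equation $x_{st}=u$: an isoperimetric theorem and a two-term index formula

Claude

*Autonomous unpublished manuscript*

Abstract. We study how the shape of the two-dimensional time domain affects Goursat-Darboux control problems. The state is either free on a non-increasing boundary curve, or prescribed outside an arbitrary bounded open set. For the equation $x_{st}=u$ and every running cost $L(|u|)-F(|x|)$, with $L\ge0$ and $F$ convex and non-decreasing, we prove that the characteristic rectangle is optimal among domains of given area. It also gives the extreme constant in all $L^p$-$L^q$ estimates, which yields a Faber-Krahn inequality for the wave operator in the plane. For nonlinear systems satisfying Lipschitz and semiconvexity conditions, we deduce an explicit bound on the size of the domain under which the extremum principle is sufficient for optimality. Finally, for piecewise monotone boundaries (Lipschitz when the state is prescribed), we find two terms of the asymptotics of the Morse index of $\iint(x_{st}^2-\mu^2x^2)$. The second term contains an entropy of the domain that vanishes only for rectangles.

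## 1. Introduction.

In a controlled Goursat-Darboux system

$$x_{st}=f(s,t,x,x_s,x_t,u) \qquad\text{--- (1.1)}$$

the place of the time interval is taken by a plane domain $G$. Most of the theory concerns *characteristic rectangles*, whose sides are parallel to the axes; see [PS, Su, Sr] for necessary conditions and [DM] for existence. Belbas [B] derived Hamiltonian equations, side conditions and an extremum principle for domains bounded by a non-increasing curve. He argued that the theory is incomplete until it accounts for the many shapes that a plane domain can have.

His results show how the shape enters the first-order conditions. They leave open how it affects the optimal cost, and on which domains those conditions produce a minimum. For one-dimensional time the basic answers go back to Jacobi and Sturm. With fixed ends, the form $\int_0^T(\dot x^2-\mu^2x^2)\,dt$ is positive exactly when $T<\pi/\mu$, and its Morse index is $\mu T/\pi+O(1)$.

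We treat two kinds of boundary conditions, defined in section 2. The *free case* is the setting of [B]. In the *fixed case*, $G$ is any bounded open set and the state is prescribed outside $G$. There are three results.

(1). For $x_{st}=u$ with zero data, and running costs $L(|u|)-F(|x|)$ with $L\ge 0$ and $F$ convex and non-decreasing, no domain does better than a characteristic rectangle of the same area (theorem 3.1). The same theorem gives the best $L^p$-$L^q$ estimates in terms of area. In the fixed case with $p=q=2$, it reads

$$\|x\|_{L^2(G)}\le\frac{|G|}{\pi^2}\,\|x_{st}\|_{L^2(G)}, \qquad\text{--- (1.2)}$$

and only rectangles, up to null sets, admit equality. In physical coordinates this is $\|x_{\tau\tau}-x_{yy}\|_2\ge2\pi^2|G|^{-1}\|x\|_2$, with area measured in the $\tau y$-plane.

(2). If $f$ is Lipschitz, the Hamiltonian is semiconvex in the sense of section 4, and the control set and boundary cost are convex, then an explicit bound on the size of $G$ makes an extremal the unique optimal process (theorem 4.1). When $f$ does not contain $x_s,x_t$, the bound involves the area alone, and its constant is sharp.

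(3). For boundaries made of finitely many monotone arcs, and Lipschitz in the fixed case, the Morse index of $\iint_G(x_{st}^2-\mu^2x^2)$ is

$$\frac{\mu|G|}{\pi^2}\Big[\log\frac{\mu|G|}{\pi^2}+\text{const}-I(G)\Big]+O(\mu^{6/7}\log\mu) \qquad\text{--- (1.3)}$$

(theorem 5.1). The constant is explicit. For the domains of [B], $I(G)$ is the mutual information between the two coordinates of a random point of $G$.

The closest relatives of (1) are elliptic. They are the Faber-Krahn inequality, Nadirashvili's solution of Rayleigh's problem for the clamped plate [N], and its recent extensions to other exponents [BL, L]. Those theorems concern the Laplacian, and their optimal domain is a disc. For $x_{st}$ there is no maximum principle and no rotational symmetry. We use instead a comparison along characteristics which tolerates arbitrary changes in the sections of $G$ (lemma 3.1).

On a rectangle, (3) is Dirichlet's divisor asymptotics or a variant of it. The order of the singular values of mixed integration on a cube is given in [HFP]. Leading terms for tensor products are given in [KNN], and further terms for operators on product spaces in [Ba, GPRV]. We claim no novelty for the leading term of (1.3). To our knowledge, theorem 3.1 and the second term on non-product domains are new.

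## 2. Statement of the problem.

For an integrable $u:\mathbb R^2\to\mathbb R^n$ with bounded support, we set

$$(\mathbf Vu)(s,t):=\iint_{\sigma<s,\ \tau<t}u(\sigma,\tau)\,d\sigma\,d\tau . \qquad\text{--- (2.1)}$$

Functions given on a subset are extended by zero. The function $x=\mathbf Vu$ is continuous, and $x_{st}=u$. We define a space $X(G)$ of states with zero data, and a number $\nu$, in two cases.

*The free case, $\nu=1$.* Here $G=\{0<s<a,\ 0<t<\vartheta(s)\}$, with $\vartheta$ bounded, positive, non-increasing and right-continuous. The space $X(G)$ consists of the restrictions to $\overline G$ of the functions $\mathbf Vu$ with $u\in L^1(G)$.

*The fixed case, $\nu=2$.* Here $G$ is any non-empty bounded open set. The space $X(G)$ consists of the functions $\mathbf Vu$ that vanish at every point outside $G$. It contains $C_c^\infty(G)$. This is the analogue of a problem with both endpoints fixed.

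We write $X_2(G)$ for the subspace on which $x_{st}\in L^2$. The vertical sections of $G$ are $G_s=\{t:(s,t)\in G\}$, and $\ell(s):=|G_s|$.

In the fixed case, put $w_\sigma(t):=\int_{\tau<t}u(\sigma,\tau)\,d\tau$. For each $t$, this is the derivative of the absolutely continuous function $\sigma\mapsto x(\sigma,t)$. A derivative vanishes almost everywhere on a level set, so Fubini's theorem gives

$$\text{for a.e. }\sigma,\quad w_\sigma\text{ is absolutely continuous and }w_\sigma=0\text{ a.e. outside }G_\sigma . \qquad\text{--- (2.2)}$$

In particular $u=0$ a.e. outside $G$. Since $x$ vanishes for large $s$, the fixed case is symmetric under $s\mapsto-s$.

Let $Q=(0,1)^2$, let $Vg(s)=\int_0^sg$, and let $c_{p,q}$ be the norm of $V:L^p(0,1)\to L^q(0,1)$. For example, $c_{2,2}=2/\pi$ and $c_{\infty,1}=1/2$. Minkowski's inequality gives $\|\mathbf Vv(s,\cdot)\|_q\le c_{p,q}\int_0^s\|v(\sigma,\cdot)\|_p\,d\sigma$, and hence

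$$\|\mathbf Vv\|_{L^q(Q)}\le c_{p,q}^2\|v\|_{L^p(Q)},\qquad1\le p,q\le\infty . \qquad\text{--- (2.3)}$$

Distributions and averages of functions always refer to normalized Lebesgue measure on their domains. For $g\ge0$, we denote by $g^*$ the non-increasing function on $(0,1)$ with the same distribution. For bounded $g,\tilde g\ge0$, possibly with different domains, we write $g\prec\tilde g$ if $\operatorname{avg}F(g)\le\operatorname{avg}F(\tilde g)$ for all convex non-decreasing $F$. We use two classical facts of Hardy, Littlewood and Pólya (see [BS, C]):

$$g\prec\tilde g\iff\int_0^\theta g^*\le\int_0^\theta\tilde g^*\ \text{ for all }\theta\in(0,1); \qquad\text{--- (2.4)}$$

$$g\prec\tilde g,\quad k\ge0\text{ integrable}\ \Longrightarrow\ \operatorname{avg}(gk)\le\int_0^1\tilde g^*k^* . \qquad\text{--- (2.5)}$$

## 3. An isoperimetric theorem.

Let $L:[0,\infty)\to[0,\infty]$ be a Borel function, and let $F:[0,\infty)\to\mathbb R$ be convex and non-decreasing. We consider

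$$J_0(G,x):=\iint_G\big[L(|x_{st}|)-F(|x|)\big]\,ds\,dt . \qquad\text{--- (3.1)}$$

Infinite values of $L$ express constraints on the control, which need not be convex.

<u>Theorem 3.1.</u> In either case of section 2, let $R$ be a characteristic rectangle with $|R|=|G|$, with lower left corner at the origin in the free case.

(i) For every $L,F$ as above and every $x\in X(G)$, there is $x^\#\in X(R)$ with $J_0(R,x^\#)\le J_0(G,x)$.

(ii) For $1\le p,q\le\infty$ and every $x\in X(G)$,

$$\|x\|_{L^q(G)}\le\Big(\frac{c_{p,q}}{\nu}\Big)^2|G|^{1+\frac1q-\frac1p}\,\|x_{st}\|_{L^p(G)} . \qquad\text{--- (3.2)}$$

For $G=R$ the constant cannot be lowered.

(iii) If $n=1$ and $1<p,q<\infty$, the best constant for $G$ is strictly smaller, unless $G$ is a characteristic rectangle up to a null set.

The fixed case needs two lemmas. A section $x(s,\cdot)$ is a superposition of the functions $w_\sigma$, whose supports may be unrelated to $G_s$. We therefore need a test function, adapted to $G_s$, that pairs well with the derivative of a function of *any* support. The idea resembles the pairing of atoms with functions of bounded mean oscillation [FS], but here no constant may be lost.

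<u>Lemma 3.1.</u> Let $E$ be an open interval of finite length $d$, let $A\subset E$ have measure $k>0$, and let $e:A\to\mathbb R^n$ be measurable with $|e|=1$. There is a bounded function $\zeta:\mathbb R\to\mathbb R^n$, zero outside $E$ and Lipschitz on $E$ with $\zeta'=-e1_A$, that has the following property. If $w$ is absolutely continuous on $\mathbb R$ and vanishes a.e. outside a bounded set $S$ of positive measure, then

$$\Big|\int\zeta\cdot w'\,dt\Big|\le\frac{|S|}2\int_0^1\omega(\alpha)\min\{k,\,d(1-\alpha)\}\,d\alpha , \qquad\text{--- (3.3)}$$

where $\omega$ is the rearrangement $|w'|^*$ of $|w'|$ on $S$.

<u>Proof:</u> On $E$, put $\varphi(t)=|A\cap(-\infty,t)|-k/2$. This function is non-decreasing, has Lipschitz constant at most 1, and runs from $-k/2$ to $k/2$. Choose $t_0\in E$ with $\varphi(t_0)=0$, and put $\zeta(t)=-\int_{t_0}^te1_A$ on $E$. Extend both functions by zero. Then

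$$|\zeta(t)-\zeta(t')|\le|\varphi(t)-\varphi(t')|\quad\text{for all }t,t'\in\mathbb R .$$

Let $\Gamma(\alpha)=\frac12\min\{k,d(1-\alpha)\}$ on $(0,1)$. Its mean is $\frac k2(1-\frac k{2d})\ge\frac k4$. By Jensen's inequality,

$$0\le g\le k/4\ \Longrightarrow\ g\prec\Gamma . \qquad\text{--- (3.4)}$$

We claim that for each bounded open interval $I$ there is a vector $c_I$ such that $|\zeta-c_I|\prec\Gamma$ on $I$.

Let $[y_1,y_2]$ be the smallest closed interval containing $0$ and $\varphi(I\cap E)$, and let $y$ be its midpoint. Since $-k/2\le y_1\le0\le y_2\le k/2$, we have $|y|\le k/4$. Choose $t_1\in E$ with $\varphi(t_1)=y$, and set $c_I=\zeta(t_1)$. Then $|\zeta-c_I|\le|\varphi-y|$. It suffices to show $|\varphi-y|\prec\Gamma$ on each of $I\setminus E$ and $I\cap E$ that has positive measure.

On $I\setminus E$ we have $|\varphi-y|=|y|\le k/4$, so (3.4) applies. If the interval $\varphi(I\cap E)$ lies on one side of $0$, then $y_2-y_1\le k/2$, and (3.4) applies on $I\cap E$ as well.

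Otherwise $\varphi(I\cap E)\supset(y_1,y_2)$. Let $0\le z<(y_2-y_1)/2$. By the Lipschitz bound, the set $\{t\in I\cap E:|\varphi-y|\le z\}$ has measure at least $2z$. Its relative measure in $I\cap E$ is thus at least $2z/d=|\{\Gamma\le z\}|$. For larger $z$ its relative measure is 1. Hence $|\varphi-y|^*\le\Gamma$ for the rearrangement on $I\cap E$, and the claim is proved.

Now $\int_Iw'=0$ for each component $I$ of $\{w\ne0\}$, and $w'=0$ a.e. outside these components. Define $g=|\zeta-c_I|$ on each component and $g=0$ on the rest of $S$. Then $g\prec\Gamma$ on $S$, and $|\int\zeta\cdot w'|\le\int_Sg|w'|$. Inequality (2.5) gives (3.3). ///

<u>Lemma 3.2.</u> In the fixed case, let $x\in X(G)$ and $u=x_{st}$. Let $G'$ be $G\cap\{s<s_0\}$ or $G\cap\{s>s_0\}$, and suppose it is non-empty. There is $v\ge0$ on $Q$, with the same distribution as $|u|$ on $G'$, such that

$$|x|\text{ on }G'\ \prec\ \tfrac12|G'|\,\mathbf Vv\text{ on }Q . \qquad\text{--- (3.5)}$$

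<u>Proof:</u> By symmetry we take $G'=G\cap\{s<s_0\}$. Let $\omega(\sigma,\cdot)$ be the rearrangement of $|u(\sigma,\cdot)|$ on $G_\sigma$, taken to be zero if $G_\sigma$ is empty. Put

$$Y(s,\beta):=\frac12\int_{\sigma<s}\ell(\sigma)\int_0^\beta\omega(\sigma,\alpha)\,d\alpha\,d\sigma,\qquad0\le\beta\le1 .$$

We first show that, whenever $\ell(s)>0$,

$$|x(s,\cdot)|\text{ on }G_s\ \prec\ Y(s,\cdot)\text{ on }(0,1). \qquad\text{--- (3.6)}$$

Let $A\subset G_s$ have measure $\theta\ell(s)$. Let $E_i$ be the components of $G_s$, and put $d_i=|E_i|$, $k_i=|A\cap E_i|$. When $k_i>0$, take $\zeta_i$ from lemma 3.1, for a unit vector field $e$ with $e\cdot x(s,\cdot)=|x(s,\cdot)|$. Since $x(s,\cdot)$ vanishes at the ends of $E_i$,

$$\int_{A\cap E_i}|x(s,t)|\,dt=\int\zeta_i(t)\cdot x_t(s,t)\,dt=\int_{\sigma<s}\int\zeta_i\cdot w_\sigma'\,dt\,d\sigma .$$

By (2.2), we can apply (3.3) with $S=G_\sigma$. We sum over $i$ and use $\sum_i\min\{k_i,d_i(1-\alpha)\}\le\ell(s)\min\{\theta,1-\alpha\}$. This gives

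$$\frac1{\ell(s)}\int_A|x(s,t)|\,dt\le\frac12\int_{\sigma<s}\ell(\sigma)\int_0^1\omega(\sigma,\alpha)\min\{\theta,1-\alpha\}\,d\alpha\,d\sigma=\int_{1-\theta}^1Y(s,\beta)\,d\beta .$$

As $Y$ is non-decreasing in $\beta$, (2.4) yields (3.6).

The map $\chi(s)=|G'|^{-1}\int_{\sigma<s}\ell(\sigma)\,d\sigma$ is strictly increasing on the open set $\{s<s_0:\ell(s)>0\}$. It carries $\ell(s)\,ds/|G'|$ to Lebesgue measure on $(0,1)$. Define $v(\chi(s),\alpha)=\omega(s,\alpha)$. Then $v$ has the required distribution, and $Y(s,\beta)=\frac12|G'|\,\mathbf Vv(\chi(s),\beta)$. Integrating (3.6) against $\ell(s)\,ds/|G'|$ gives (3.5). ///

<u>Proof of theorem 3.1:</u> Write $u=x_{st}$ and $c=c_{p,q}$, and fix a unit vector $e$. In (ii) and (iii) we may assume $0\ne u\in L^p$.

For $1<p,q<\infty$, the best constant for $G$ is attained, because the admissible $u$ form a closed subspace of $L^p$ and $u\mapsto x$ is compact. So for (iii) it suffices to examine equality in (3.2).

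*The free case.* We use the triangular map of Knothe [K],

$$\Theta(s,t)=\Big(\frac1{|G|}\int_0^s\vartheta,\ \frac t{\vartheta(s)}\Big).$$

It is a bijection of $G$ onto $Q$ that preserves normalized measure. If $\sigma\le s$ and $\tau\le t$, then $\tau/\vartheta(\sigma)\le t/\vartheta(s)$, so $\Theta$ also preserves the coordinatewise order. With $v=|u|\circ\Theta^{-1}$, we obtain

$$|x|\le\mathbf V|u|\le|G|\,(\mathbf Vv)\circ\Theta\quad\text{on }G. \qquad\text{--- (3.7)}$$

If $R=(0,a')\times(0,b')$, the function $x^\#=|G|\,\mathbf Vv(s/a',t/b')\,e$ proves (i). Inequality (3.2) follows from (2.3).

Suppose equality holds, with $1<p,q<\infty$. Then $v$ is extremal in (2.3). This forces $v>0$ a.e.: adding $\varepsilon$ on a set of positive measure where $v=0$ would raise $\|\mathbf Vv\|_q$ by order $\varepsilon$, and $\|v\|_p$ only by order $\varepsilon^p$.

Equality holds a.e. in (3.7), so the two regions of integration have the same area for a.e. $(s,t)$. This means $st=\frac t{\vartheta(s)}\int_0^s\vartheta$. Since $\vartheta$ is non-increasing, it is constant.

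*The fixed case, part (i).* Cut $G$ by a vertical line into two parts of equal area. Let $G'$ be a part on which the average of $L(|u|)-F(|x|)$ is at most its average on $G$, and take $v$ from lemma 3.2. We may assume $R=(-a',a')\times(-b',b')$, so that $a'b'=\frac12|G'|$. Put

$$x^\#(s,t)=a'b'\,\mathbf Vv\Big(1-\frac{|s|}{a'},\,1-\frac{|t|}{b'}\Big)\,e$$

on $R$, and zero elsewhere. Then $x^\#\in X(R)$, and $|x^\#_{st}|$ has the distribution of $v$. Now (3.5) gives (i).

*The fixed case, inequality (3.2).* For $D\subset G$, put $m(D)=|D|^{1-1/p}\|u\|_{L^p(D)}$ if $p<\infty$, and $m(D)=|D|\,\|u\|_{L^\infty(G)}$ if $p=\infty$. By continuity, some line $s=s_0$ cuts $G$ into parts $G_1,G_2$ with $m(G_1)=m(G_2)>0$. Hölder's inequality gives $m(G_1)+m(G_2)\le m(G)$. By (3.5) and (2.3),

$$|G_i|^{-1/q}\|x\|_{L^q(G_i)}\le\tfrac12c^2m(G_i)\le\tfrac14c^2m(G),\qquad i=1,2. \qquad\text{--- (3.8)}$$

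The same bound therefore holds for $|G|^{-1/q}\|x\|_{L^q(G)}$, which is (3.2).

*Sharpness.* By scaling, take $R=Q$, and let $g$ nearly attain the norm of $V$. Use $x=\phi(s)\phi(t)e$, with $\phi=Vg$ in the free case and $\phi(s)=Vg(1-|2s-1|)$ in the fixed case. In both cases $\|\phi\|_q/\|\phi'\|_p$ is as close to $c/\nu$ as we wish.

*The fixed case, part (iii).* Suppose equality holds in (3.2). Applying (3.2) to the open set $\{x\ne0\}$ shows that this set has full measure in $G$. So we may assume $G=\{x\ne0\}$.

Equality holds throughout (3.8). Hence, for a.e. $s<s_0$ with $\ell(s)>0$, the two sides of (3.6) have equal $q$-th moments. Because $y^q=q(q-1)\int_0^\infty(y-\lambda)_+\lambda^{q-2}d\lambda$, they give equal averages to every function $(y-\lambda)_+$. They therefore have the same distribution. Fix such an $s$.

We compare maxima first. After a change of sign, there is $t_0$ with

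$$\int_{\sigma<s}w_\sigma(t_0)\,d\sigma=x(s,t_0)=Y(s,1)=\frac12\int_{\sigma<s}\int|w_\sigma'|\,dt\,d\sigma .$$

We always have $w_\sigma(t_0)\le\frac12\int|w'_\sigma|$. So, for a.e. $\sigma<s$, the function $w_\sigma$ is non-decreasing to the left of $t_0$ and non-increasing to the right. In particular $w_\sigma\ge0$. It follows that $x(\sigma,t)$ is non-decreasing in $\sigma\le s$, and that the sections $G_\sigma$, $\sigma\le s$, are intervals that increase with $\sigma$.

Next we compare means. Put $\rho(\sigma)=\frac12\ell(\sigma)\int_0^1(1-\alpha)\omega(\sigma,\alpha)\,d\alpha$. If $t_\sigma$ is the midpoint of $G_\sigma$, then (2.5) gives $\int w_\sigma=-\int(t-t_\sigma)w_\sigma'\le\ell(\sigma)\rho(\sigma)$. Thus

$$\ell(s)\int_{\sigma<s}\rho=\ell(s)\int_0^1Y(s,\beta)\,d\beta=\int x(s,t)\,dt\le\int_{\sigma<s}\ell\rho .$$

Since $\ell(\sigma)\le\ell(s)$, we have $\ell(\sigma)=\ell(s)$ for a.e. $\sigma<s$ with $\rho(\sigma)>0$. If $\sigma_1<s$ and $G_{\sigma_1}\ne\emptyset$, then $\rho>0$ on a set of positive measure to the left of $\sigma_1$. Hence $G_{\sigma_1}=G_s$.

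Let $s$ increase to $s'=\sup\{s<s_0:\ell(s)>0\}$. We find $G\cap\{s<s'\}=(s_1,s')\times E$ for an interval $E$, with $|x|$ non-decreasing in $s$ there. By continuity $G_{s'}=E$, and since $G$ is open, $s'=s_0$. The same argument applies to the right of $s_0$. The two rectangles share the section $G_{s_0}$, so $G$ is a rectangle. ///

<u>Remark 3.1.</u> The choice $p=\infty$, $q=1$ solves a time-optimal problem in which area replaces duration. The least area on which a control with $|u|\le1$ can produce $\iint|x|=W$ is $2\nu\sqrt W$. It is attained on a rectangle, by $u=e$ in the free case, and by $u=\operatorname{sgn}(st)\,e$ on a centred rectangle in the fixed case. ///

## 4. Sufficiency of the extremum principle.

We return to (1.1), with controls $u\in L^2(G)$ taking values in a convex set $\mathbf U$. The boundary data are carried by a given function $x^0$, and we require $x-x^0\in X_2(G)$. The cost is

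$$J=\iint_G\Phi(s,t,x,x_s,x_t,u)\,ds\,dt+\Psi(x). \qquad\text{--- (4.1)}$$

The functional $\Psi$ collects the terms on the boundary curve and at its vertices. A process $(x,u)$ is admissible if it meets these requirements and the integrand in (4.1) is integrable.

We assume that $f$ and $\Phi$ are measurable in $(s,t)$ and differentiable in the other variables, which we call $(x,\xi,\eta,u)$. We put $H=\Phi+\psi\cdot f$.

Definition 4.1. An admissible process $(\bar x,\bar u)$ is an *extremal*, with co-state $\psi\in L^2(G)$, if the following hold. For a.e. $(s,t)$, the value $\bar u$ minimizes $H(s,t,\bar x,\bar x_s,\bar x_t,\psi,\cdot)$ over $\mathbf U$. The derivatives $\bar H_x,\bar H_\xi,\bar H_\eta$ along the process are in $L^2$, the Gateaux derivative $\Psi'(\bar x)$ exists, and

$$\iint_G\big[\bar H_x\cdot y+\bar H_\xi\cdot y_s+\bar H_\eta\cdot y_t-\psi\cdot y_{st}\big]+\Psi'(\bar x)y=0\quad\text{for all }y\in X_2(G). \qquad\text{--- (4.2)}$$

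///

Identity (4.2) is the weak form of the Hamiltonian equation together with its side conditions. Let $a$ and $b$ be the suprema of the measures of the horizontal and vertical sections of $G$, respectively.

<u>Theorem 4.1.</u> Let $(\bar x,\bar u)$ be an extremal, and let $\Psi$ be convex. Suppose $f$ has Lipschitz constants $\Lambda_0,\Lambda_1,\Lambda_2,\Lambda_3$ in $x,\xi,\eta,u$. Suppose there are $\kappa\ge0$ and $\lambda>0$ such that, for a.e. $(s,t)$, the function

$$H(s,t,x,\xi,\eta,\psi(s,t),u)+\kappa|x|^2-\lambda|u|^2$$

is convex in $(x,\xi,\eta,u)$. If

$$\frac{4|G|}{\nu^2\pi^2}\Big(\Lambda_0+\Lambda_3\sqrt{\kappa/\lambda}\Big)+\frac2{\nu\pi}\big(b\Lambda_1+a\Lambda_2\big)<1, \qquad\text{--- (4.3)}$$

then $(\bar x,\bar u)$ is the unique minimizer of $J$. The factor $4/(\nu^2\pi^2)$ cannot be lowered.

<u>Proof:</u> Let $(x,u)$ be admissible, and put $y=x-\bar x$. Then $\Phi-\bar\Phi=H-\bar H-\psi\cdot y_{st}$. We argue as in Mangasarian's theorem [M]. The convexity assumptions, identity (4.2), and the inequality $\bar H_u\cdot(u-\bar u)\ge0$ give

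$$J(x,u)-J(\bar x,\bar u)\ge\lambda\|u-\bar u\|_2^2-\kappa\|y\|_2^2 . \qquad\text{--- (4.4)}$$

By theorem 3.1, $\|y\|_2\le C\|y_{st}\|_2$ with $C=4|G|/(\nu\pi)^2$. The one-dimensional Poincaré inequality on sections gives $\|y_s\|_2\le\frac{2b}{\nu\pi}\|y_{st}\|_2$ and $\|y_t\|_2\le\frac{2a}{\nu\pi}\|y_{st}\|_2$. The state equation now yields

$$\varepsilon\|y_{st}\|_2\le\Lambda_3\|u-\bar u\|_2,\qquad\varepsilon:=1-C\Lambda_0-\tfrac2{\nu\pi}(b\Lambda_1+a\Lambda_2).$$

Condition (4.3) says that $C\Lambda_3\sqrt\kappa<\varepsilon\sqrt\lambda$. So the right side of (4.4) is positive unless $u=\bar u$, and in that case $y=0$.

For the last assertion, take $f=u$, $\mathbf U=\mathbb R$, $\Phi=u^2-\mu^2x^2$, $\Psi=0$ and zero data. The zero process is an extremal with $\psi=0$. On a rectangle with $4\mu|G|>\nu^2\pi^2$, the cost is unbounded below, by the sharpness of (3.2). ///

## 5. The index of the second variation.

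From now on $n=1$. Let $N(G,\mu)$ be the largest dimension of a subspace of $X_2(G)$ on which $\iint_G(x_{st}^2-\mu^2x^2)$ is negative definite. By theorem 3.1, it is zero when $\mu|G|\le\nu^2\pi^2/4$.

For a compact operator $T$, let $\mathrm n(T,y)$ be the number of singular values greater than $1/y$. Then $N(G,\mu)=\mathrm n(T_G,\mu)$, where $T_G:x_{st}\mapsto x$ maps the closed subspace $U(G)=\{x_{st}:x\in X_2(G)\}$ of $L^2$ into $L^2(G)$.

Definition 5.1. A *chord* is a component of the intersection of $G$ with a horizontal or vertical line. Let $\ell_1(s,t)$ and $\ell_2(s,t)$ be the lengths of the horizontal and vertical chords through $(s,t)$. We set

$$I(G):=\frac1{|G|}\iint_G\log\frac{|G|}{\ell_1\ell_2}\,ds\,dt . \qquad\text{--- (5.1)}$$

We denote Euler's constant by $\gamma_2$, and put $\gamma_1=\gamma_2+2\log2$. ///

<u>Theorem 5.1.</u> In the free case, let $G$ be any domain of section 2. In the fixed case, assume that $G$ has a Lipschitz boundary made of finitely many arcs, along each of which both coordinates are monotone. Then, as $\mu\to\infty$,

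$$N(G,\mu)=\frac{\mu|G|}{\pi^2}\Big[\log\frac{\mu|G|}{\pi^2}+2\gamma_\nu-1-I(G)\Big]+O(\mu^{6/7}\log\mu). \qquad\text{--- (5.2)}$$

Moreover $I(G)\ge0$, with equality exactly when $G$ is a characteristic rectangle.

<u>Proof:</u> We start with the last assertion. Let $\tilde\ell(t)$ be the measure of the horizontal section at height $t$. By Jensen's inequality,

$$e^{-I(G)}\le|G|^{-2}\iint_G\ell_1\ell_2\le|G|^{-2}\iint_{\mathbb R^2}\tilde\ell(t)\ell(s)\,ds\,dt=1 .$$

Equality requires that $G$ coincide a.e. with the product of its projections, and that almost every non-empty section be a single chord. Since $G$ is the interior of its closure, it is then a rectangle. The converse is clear.

The main term of (5.2) equals

$$\mathcal N(G,\mu):=\frac\mu{\pi^2}\iint_G\Big[\log\frac{\mu\ell_1\ell_2}{\pi^2}+2\gamma_\nu-1\Big].$$

By scaling, and translation in the fixed case, we assume $G\subset Q$, and $\overline G\subset Q$ in the fixed case. Put

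$$K=\lceil\mu^{1/7}\rceil,\qquad\delta=1/K,\qquad M=\lceil K^{3/2}\rceil ,$$

and divide $Q$ into square cells of side $\delta$.

Appendix B provides domains $G_-\subset G\subset G_+$, made of cells, with $\mathcal N(G_\pm,\mu)=\mathcal N(G,\mu)+O(\delta\mu\log\mu)$. The index increases with the domain. In the fixed case this holds because $X_2(G)$ increases, and in the free case because $T_G=1_G\mathbf V1_G$. It therefore suffices to prove (5.2), with an absolute constant, when $G$ is the interior of a union of closed cells.

*Step 1: a splitting in one variable.* On each of the $K$ grid intervals, let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials. We use their primitives, as in the $p$-version of the finite element method [BSK]. For $j\ge1$, the function $Ve_j$ vanishes outside its own interval, and

$$Ve_j=\frac\delta2\Big[\frac{e_{j+1}}{\sqrt{(2j+1)(2j+3)}}-\frac{e_{j-1}}{\sqrt{(2j-1)(2j+1)}}\Big]. \qquad\text{--- (5.3)}$$

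Write $L^2(0,1)=\mathcal L\oplus\mathcal D\oplus\mathcal H$. The three parts are spanned, over all the intervals, by the degrees $j<M$, $j\in\{M,M+1\}$ and $j\ge M+2$. They have the following properties.

(a) On each interval, the functions in $V\mathcal L$ are polynomials of degree at most $M$. By (5.3), they are orthogonal there to those in $V\mathcal H$.

(b) The space $\mathcal D$ has dimension $2K$, and $\|V|_{\mathcal D}\|\le\delta/M$.

(c) Let $B$ be the restriction of $V$ to the part of $\mathcal H$ on one interval. Then $|\mathrm n(B,y)-\delta y/\pi|\le M+2$ for all $y>0$. Indeed, on functions of mean zero the singular values of $V$ are $\delta/(\pi j)$, and we have imposed $M+1$ further conditions.

*Step 2: removal of $\mathcal D$.* Let $P$ be the orthogonal projection onto $\mathcal L\oplus\mathcal H$. We claim that $P\otimes P$ maps $U(G)$ into itself.

In the free case this holds because $P$ commutes with multiplication by the indicators of grid intervals. In the fixed case, let $x=\mathbf Vu$. On a cell $E\times E'$,

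$$\mathbf V\big((1-P)\otimes1\big)u=\sum_{j=M}^{M+1}Ve_j(s)\int_Ee_j(\sigma)\,x_s(\sigma,t)\,d\sigma .$$

This vanishes if $x$ vanishes on the cell. The same is true in the other variable, and the claim follows.

Let $\tilde T$ and $T'$ be the restrictions of $T_G$ to the parts of $U(G)$ in the range and in the kernel of $P\otimes P$. Then $T_GT_G^*=\tilde T\tilde T^*+T'T'^*$.

Since $\mathrm n(V,y)\le2y/\pi$, property (b) gives $\mathrm n(V|_{\mathcal D}\otimes V,y)\le4y/(\pi M)$. The kernel of $P\otimes P$ is the orthogonal sum of $\mathcal D\otimes L^2$ and $(\mathcal L\oplus\mathcal H)\otimes\mathcal D$, so $\mathrm n(T',y)=O(y/M)$. By the minimax principle,

$$\mathrm n(\tilde T,\mu)\le N(G,\mu)\le\mathrm n\Big(\tilde T,\frac\mu{\sqrt{1-\delta}}\Big)+O\Big(\frac\mu{M\sqrt\delta}\Big). \qquad\text{--- (5.4)}$$

*Step 3: four blocks.* A function in the range of $P\otimes P$ has components in $\mathcal L\otimes\mathcal L$, $\mathcal H\otimes\mathcal L$, $\mathcal L\otimes\mathcal H$ and $\mathcal H\otimes\mathcal H$. These components are orthogonal on every cell. By (a), so are their images under $\mathbf V$.

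Consequently, if the function or its image vanishes on a cell, the same is true of each component. So the components of an element of $U(G)$ stay in $U(G)$, and $\tilde T$ is the orthogonal sum of four blocks. Their counting functions at $y$ satisfy

$$\mathrm n(\tilde T,y)=(\mathrm n_{HL}+\mathrm n_{HH})+(\mathrm n_{LH}+\mathrm n_{HH})-\mathrm n_{HH}+\mathrm n_{LL},\qquad\mathrm n_{LL}\le M^2K^2 . \qquad\text{--- (5.5)}$$

*Step 4: counting.* Let $\mu\le y\le2\mu$. Consider a column of cells in which the vertical section of $G$ has measure $m_i>0$. Let $S_i$ be the one-dimensional operator $g\mapsto Vg$ on that section. In the fixed case, $Vg$ is required to vanish outside the section.

Each chord of length $l$ contributes to $S_i$ the singular values $l/(\pi j)$ in the fixed case, and $l/(\pi(j-\frac12))$ in the free case, for $j\ge1$. In the terminology of appendix A, $S_i$ has type $(m_i/\pi,K)$, and (A.2) gives

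$$Z(S_i)=\sum_{\text{chords}}\frac l\pi\Big(\log\frac l\pi+\gamma_\nu\Big).$$

The projection $P$ preserves the domain of $S_i$. By (b), $S_i-S_iP$ has rank at most $2K$ and trace norm at most $2/M$. Hence $S_iP$ has type $(m_i/\pi,3K)$, and $|Z(S_iP)-Z(S_i)|\le2/M$.

The operator $V$ does not carry functions in $\mathcal H$ from one grid interval to another. So the blocks $HL$ and $HH$ together have the same non-zero singular values as the orthogonal sum, over the columns, of $B\otimes S_iP$. By (c) and lemma A.1,

$$\begin{aligned}\mathrm n_{HL}+\mathrm n_{HH}={}&\frac y{\pi^2}\iint_G\Big[\log y-1+\log\frac{\ell_2}\pi+\gamma_\nu\Big]+\frac{y|G|Z(B)}{\pi\delta}\\&+O\Big(\frac\mu M+MK\sqrt\mu+MK^2\Big).\end{aligned}$$

The same formula, with $\ell_1$ in place of $\ell_2$, holds for $\mathrm n_{LH}+\mathrm n_{HH}$. The block $HH$ consists of $|G|/\delta^2$ copies of $B\otimes B$, so

$$\mathrm n_{HH}=\frac{y|G|}{\pi^2}(\log y-1)+\frac{2y|G|Z(B)}{\pi\delta}+O\big(MK\sqrt\mu+M^2K^2\big).$$

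In (5.5) the terms containing $Z(B)$ cancel. With our choice of $K$ and $M$, every error is $O(\mu^{6/7})$. Thus $\mathrm n(\tilde T,y)=\mathcal N(G,y)+O(\mu^{6/7})$.

Since $\delta\le\ell_1,\ell_2\le1$, replacing $\mu$ by $\mu/\sqrt{1-\delta}$ changes $\mathcal N$ by $O(\delta\mu\log\mu)$. Also $\mu/(M\sqrt\delta)\le\delta\mu$. So (5.4) gives (5.2). ///

<u>Remark 5.1.</u> Within the class of theorem 5.1, the singular values of $T_G$ determine $|G|$ and $I(G)$. They therefore determine whether $G$ is a characteristic rectangle. If it is not, then $N(G,\mu)<N(R,\mu)$ for all large $\mu$, where $|R|=|G|$. We do not claim that the exponent $6/7$ is the best possible. ///

## 6. Application to the inverse problem for tsunamis.

In [B, section 6], the motion of the sea floor is to be estimated from observations of a velocity $v(r,\tau)$ that satisfies

$$v_{\tau\tau}+4\Omega^2v-gc\,(hv)_{rr}=gu . \qquad\text{--- (6.1)}$$

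Here $h(r)$ is the depth, which we assume positive and $C^2$, $\Omega$ is the angular velocity of the basin, and $g,c$ are positive constants.

Let $y=\int(gch)^{-1/2}dr$, and let $s=\tau+y$, $t=\tau-y$, up to additive constants. The substitution $x=h^{3/4}v$, $\tilde u=\frac g4h^{3/4}u$ removes the first-order terms and gives

$$x_{st}=a_0(s,t)\,x+\tilde u \qquad\text{--- (6.2)}$$

with $a_0$ bounded. The observation window of [B] is $|s|+|t|<A$. It is treated as four free problems, with data on the two axes, which we take to be zero.

Suppose $\tilde u$ is estimated by minimizing $\|x-x_{\rm obs}\|_2^2+\mu^{-2}\|\tilde u\|_2^2$. This is the regularization of [B], with the weight $h^{3/2}$ inserted in both terms. It multiplies a singular component of the source, with singular value $\sigma$, by $\sigma^2/(\sigma^2+\mu^{-2})$. We call the component *resolved* if this factor exceeds $1/2$.

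<u>Theorem 6.1.</u> As $\mu\to\infty$, the number of resolved components is

$$\frac{2\mu A^2}{\pi^2}\Big[\log\frac{16\mu A^2}{\pi^2}+2\gamma_2-2\Big]+O(\mu^{6/7}\log\mu). \qquad\text{--- (6.3)}$$

<u>Proof:</u> After a reflection, each quadrant of the window is the triangle $G=\{s,t>0,\ s+t<A\}$. For this triangle $|G|=A^2/2$ and $I(G)=1-\log2$.

Put $T=T_G$. The solution operator of (6.2) is $T_0=T(1-a_0T)^{-1}$, where the Volterra inverse is bounded. We must count its singular values above $1/\mu$.

By theorem 5.1, the $j$-th singular values of $T$ and $T_0$ are $O(j^{-1}\log j)$. Since $T_0-T=Ta_0T_0$, those of $T_0-T$ are $O(j^{-2}\log^2j)$. With $\varepsilon=\mu^{-1/7}$, it follows that $\mathrm n(T_0-T,\mu/\varepsilon)=O(\mu^{4/7}\log\mu)$.

By Ky Fan's inequality [GK], $\mathrm n(T_0,\mu)$ lies between $\mathrm n(T,\mu/(1+\varepsilon))$ and $\mathrm n(T,\mu/(1-\varepsilon))$, up to this error. So it satisfies (5.2) with $\nu=1$. Adding the four quadrants gives (6.3). ///

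In the two main terms, the depth profile enters only through the travel time that determines $A$, and the rotation does not enter.

## Appendix A: counting singular values.

We say that a compact operator $T$ has *type* $(\alpha,D)$, with $\alpha>0$, if $|\mathrm n(T,y)-\alpha y|\le D$ for all $y>0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. From the identity

$$\sum_{\sigma_j>1/y}\sigma_j=\frac{\mathrm n(T,y)}y+\int_0^y\frac{\mathrm n(T,r)}{r^2}\,dr$$

we see that there is a number $Z(T)$ with

$$\Big|\sum_{\sigma_j>1/y}\sigma_j-\alpha\log y-Z(T)\Big|\le\frac{2D}y\quad\text{for all }y>0. \qquad\text{--- (A.1)}$$

Thus $Z$ is additive under finite orthogonal sums. Taking $y=k/\alpha$ gives

$$Z(T)=\lim_{k\to\infty}\Big[\sum_{j\le k}\sigma_j-\alpha\log\frac k\alpha\Big]. \qquad\text{--- (A.2)}$$

The sum of the first $k$ singular values is a norm [GK]. So, for two operators between the same spaces and with the same $\alpha$, the values of $Z$ differ by at most the trace norm of the difference.

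<u>Lemma A.1.</u> If $T$ and $T'$ have types $(\alpha,D)$ and $(\alpha',D')$, then

$$\mathrm n(T\otimes T',y)=y\big[\alpha\alpha'(\log y-1)+\alpha Z(T')+\alpha'Z(T)\big]+O\big((\alpha D'+\alpha'D)\sqrt y+DD'\big),$$

with an absolute constant.

<u>Proof:</u> We use Dirichlet's hyperbola method. If $\sigma_j\sigma_k'>1/y$, at least one factor exceeds $y^{-1/2}$. The count is therefore

$$\sum_{\sigma_j>y^{-1/2}}\mathrm n(T',y\sigma_j)+\sum_{\sigma'_k>y^{-1/2}}\mathrm n(T,y\sigma'_k)-\mathrm n(T,\sqrt y)\,\mathrm n(T',\sqrt y).$$

By (A.1), the first sum is $\alpha'y(\frac\alpha2\log y+Z(T))$, within the stated error. The second sum is symmetric to it. The last product is $\alpha\alpha'y$, within the same error. ///

## Appendix B: approximation of the domain by cells.

Let $G$ be as in theorem 5.1, and let $\delta$ be small. Let $G_-$ be the interior of the union of the closed cells whose interiors lie in $G$. Define $G_+$ in the same way from the cells whose interiors meet $G$.

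Then $G_-\subset G\subset G_+$. In the free case both $G_\pm$ are domains of the free type, and in the fixed case $\overline{G_+}\subset Q$. Each monotone arc meets $O(1/\delta)$ cells, so $|G_+\setminus G_-|=O(\delta)$.

To compare the values of $\mathcal N$, it remains to show

$$\iint_{G_\pm}\log\ell_1^\pm-\iint_G\log\ell_1=O\big(\delta\log(1/\delta)\big), \qquad\text{--- (B.1)}$$

where $\ell_1^\pm$ refers to $G_\pm$. The proof for vertical chords is identical.

Each integral in (B.1) is the integral over $t$ of $\sum l\log l$, the sum being over the lengths of the chords at height $t$. For a.e. $t$, the number of chords of $G$ is bounded by a constant. We claim that, apart from grid lines and a bounded number of rows of cells, the chords of $G_-$, $G$ and $G_+$ correspond one-to-one by inclusion.

In the free case this is clear, if we allow a chord of length zero. In the fixed case, the Lipschitz property implies that two boundary points on different arcs, at distance at most $4\delta$, are within $C\delta$ of an endpoint of an arc. Discard the rows within $C\delta$ of the heights of these endpoints.

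In any other row, the arcs that meet the row cross it, and their projections on the $s$-axis are more than $3\delta$ apart. They divide the row into horizontally convex regions, alternately outside and inside $G$. Each region between two arcs contains a non-empty contiguous block of cells. So each inside region contains exactly one chord of $G_-$, and each outside region between two arcs separates two chords of $G_+$. This proves the claim.

Let $e(t)\le1$ be the measure of the section of $G_+\setminus G_-$ at height $t$. In the retained rows, the sums $\sum l\log l$ differ by $O\big(e(t)(1+|\log e(t)|)\big)$. Since $\int e(t)\,dt=O(\delta)$, Jensen's inequality bounds the total by $O(\delta\log(1/\delta))$.

A discarded row contributes $O(\delta)$ for $G$. It contributes $O(\delta\log(1/\delta))$ for $G_\pm$, whose chords have length at least $\delta$. This proves (B.1).

## References.

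[B] S. A. Belbas, Optimal control of Goursat-Darboux systems in domains with curvilinear boundaries, arXiv:math/0509070.

[Ba] U. Battisti, Weyl asymptotics of bisingular operators and Dirichlet divisor problem, arXiv:1012.1518.

[BL] D. Bucur, R. S. Laugesen, Rayleigh's conjecture for vibrating plates: simpler planar proof and nonlinear extensions, arXiv:2610.29840.

[BS] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, 1988, chapter 2.

[BSK] I. Babuška, B. A. Szabó, I. N. Katz, The p-version of the finite element method, SIAM J. Numer. Anal. 18 (1981).

[C] K. M. Chong, Some extensions of a theorem of Hardy, Littlewood and Pólya and their applications, Canad. J. Math. 26 (1974).

[DM] O. A. Danilova, A. S. Matveev, Non-traditional conditions for the existence of an optimal control for the Goursat-Darboux equations, Izv. Math. 62 (1998), 929-951.

[FS] C. Fefferman, E. M. Stein, $H^p$ spaces of several variables, Acta Math. 129 (1972).

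[GK] I. C. Gohberg, M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., 1969, chapter II.

[GPRV] T. Gramchev, S. Pilipović, L. Rodino, J. Vindas, Weyl asymptotics for tensor products of operators and Dirichlet divisors, arXiv:1210.3786.

[HFP] B. Hofmann, H.-J. Fischer, R. Plato, A note on the degree of ill-posedness for mixed differentiation on the d-dimensional unit cube, arXiv:2303.14473.

[K] H. Knothe, Contributions to the theory of convex bodies, Michigan Math. J. 4 (1957).

[KNN] A. Karol', A. Nazarov, Ya. Nikitin, Small ball probabilities for Gaussian random fields and tensor products of compact operators, Trans. Amer. Math. Soc. 360 (2008).

[L] R. Leylekian, Sharp Poincaré inequality for $W_0^{2,p}$, arXiv:2610.37433.

[M] O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, SIAM J. Control 4 (1966).

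[N] N. S. Nadirashvili, Rayleigh's conjecture on the principal frequency of the clamped plate, Arch. Rational Mech. Anal. 129 (1995).

[PS] V. I. Plotnikov, V. I. Sumin, The optimization of objects with distributed parameters described by Goursat-Darboux systems, USSR Comput. Math. Math. Phys. 12 (1972).

[Sr] V. A. Srochko, Optimality conditions of the maximum principle type in Goursat-Darboux systems, Siberian Math. J. 25 (1984), 105-111.

[Su] M. B. Suryanarayana, Necessary conditions for optimization problems with hyperbolic partial differential equations, SIAM J. Control 11 (1973).
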